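# Doubly Robust and Efficient Targeted-Federated Learning of Heterogeneous Treatment Effects: The Sharp Trade-off Between Broadcast and Reply

Claude

*Autonomous unpublished manuscript*

## Abstract

Data held at other institutions can sharpen the study of effect modification in a target population. Zhao et al. (2025) proposed a one-round federated estimator for this purpose, in which the target first broadcasts covariate summaries, and stated that it is doubly robust and asymptotically normal. We strengthen that theorem and determine its communication cost. Our estimator needs only covariates from the target. It attains the pooled-data semiparametric efficiency bound if either the outcome model or the weighting models are correct, and it works with a broadcast of any length $D\ge0$ bits. With $n$ subjects per site up to constants, $L=\frac12\log_2 n$, $d$ features in the density ratio model and $q$ structural coefficients, put
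$$\Phi=q\sum_{k\in\mathbb N_0^d}\big\{L-|k|(D/d+\log_2L)\big\}_+ .$$
The sources send $(1+o(1))\Phi$ bits in total, plus $L$ bits per outcome-model coefficient. For a target without outcomes and a nondegenerate design, we prove that every root-$n$ consistent protocol needs $(1-o(1))\Phi$ bits, however many rounds it uses. In particular, the cost without a broadcast is asymptotic to $qL^{d+1}/\{(d+1)!\,(\log_2L)^d\}$.

## 1 INTRODUCTION

Treatment decisions depend on how the benefit of a therapy varies across patients. This heterogeneity of treatment effects (HTE) is difficult to assess within one institution, which may have few outcome records or none that are free of confounding. Other institutions may hold suitable data, but their patients differ and their records often cannot be released.

Targeted-federated methods address this problem by exchanging summaries. Han et al. (2025) gave a one-round doubly robust estimator of the target average effect, with scalar site weights. Zhao et al. (2025) treated HTE through a working structural model. Their main result, Theorem 2, asserts consistency and asymptotic normality when either the outcome regression (OR) models, or the propensity score (PS) and density ratio models, are correct. Both methods use the target's outcomes and begin with a broadcast from the target. Transport methods such as that of Sheng et al. (2026) also require the source to receive target summaries.

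Efficiency has been obtained under stronger conditions. Li and Duan (2024) attain the semiparametric bound in two rounds, allowing outcome shifts but imposing product-rate conditions on the nuisance estimates. Cao and Yang (2025) use covariate-dependent site weights. They prove consistency under partial misspecification, and efficiency when all nuisance functions are estimated consistently. None of these papers determines how much communication is necessary. Gopalan et al. (2025) prove trade-offs between two parties' messages for general expectations, up to constant factors, but do not treat this model.

We improve the theorem of Zhao et al. in three respects.

1. **Robustness.** Treatments, outcomes, ignorability and a PS model are no longer required at the target. We also remove a bias that affects their estimator when the OR model is wrong (Section 3).
2. **Efficiency.** In one round, the estimator attains the efficiency bound under *either* half of the double robustness condition, and its variance is estimated consistently.
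3. **Communication.** The broadcast can be shortened to any length, including zero. A lower bound for fully interactive protocols matches our reply length, including the leading constant whenever $D=o(\log n)$.

To our knowledge, neither the second result nor the third was previously available.

The construction has two main components. First, every site standardizes its data to a public reference population, so that summaries computed in isolation have a common limit. One source then publishes its augmentation term as a function of the unknown target. This combines entropy balancing (Hainmueller, 2012), importance-weighted fitting (Shimodaira, 2000), control variates (Yang and Ding, 2020), polynomial summaries (Huggins et al., 2017) and modular coding (Körner and Marton, 1979; Mayekar et al., 2020). Doubly robust inference at a single site was studied by Benkeser et al. (2017).

Second, the lower bound interpolates a hidden polynomial at random target populations that produce the same transcript. We use the Newton scheme of Gasca and Maeztu (1982) and the entropy calculation for tree-indexed samples familiar from Szegedy (2014). At $D=0$, the order of the answer is that of the metric entropy of entire functions (Kolmogorov and Tikhomirov, 1959).

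Section 2 presents the method and theorems, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 METHODOLOGY

### 2.1 Basic setup

There are $K+1$ independent sites with i.i.d. samples of public sizes $n_m$. Site $M=1$ is the target, $n=n_1$, and $\mathcal S=\{2,\dots,K+1\}$ indexes the sources. A subject has covariates $X$, a binary treatment $A$, potential outcomes $Y(a)$ and an outcome $Y$. Write $Z=(X,A)$ and $z=(x,a)$.

Let $\mathcal O$ be the set of sites whose outcomes are used. We allow $\mathcal O=\mathcal S\cup\{1\}$, as in Zhao et al., and $\mathcal O=\mathcal S$, in which case the target has covariates only. Assumptions 1–8 follow their numbering.

**Assumptions 1 and 2** (No interference, consistency). A subject's potential outcomes do not depend on other subjects' treatments, and $Y=Y(A)$.

At site $m$, let $P_m$ and $\hat P_m$ denote population and sample averages. Let $F_m$ and $\nu_m$ be the laws of $X$ and $Z$, and let $\mu_m(z)$ and $\sigma_m^2(z)$ be the conditional mean and variance of $Y$. Let $Q$ be the product of $F_1$ with counting measure on $\{0,1\}$, and $\hat Q$ its empirical version. Logarithms are to base 2. For $k\in\mathbb N_0^d$, write $|k|=\sum k_i$, $k!=\prod k_i!$ and $t^k=\prod t_i^{k_i}$.

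### 2.2 The working structural model

Fix regressors $\eta(z)\in\mathbb R^q$ built from the treatment and the effect modifiers. Let $\Lambda$ be the inverse of the identity, log or logit link. The estimand $\beta_0$ of Zhao et al. solves
$$\int\eta\,\{\mu-\Lambda(\eta^\top\beta_0)\}\,dQ=0,\qquad \mu(x,a)=E\{Y(a)\mid X=x,M=1\}.\tag{1}$$
For instance, $\eta=(1,a,x_1,ax_1)^\top$ describes effect modification by $X_1$. Define
$$H=\int\eta\eta^\top\Lambda'(\eta^\top\beta_0)\,dQ,\qquad \chi(x)=\sum_{a=0}^1\eta(x,a)\big[\mu(x,a)-\Lambda\{\eta(x,a)^\top\beta_0\}\big].$$

### 2.3 Identification and estimation

#### 2.3.1 Identification and standardized summaries

**Assumptions 3 and 4** (Target positivity and ignorability; imposed only if $1\in\mathcal O$). At the target, $0<\Pr(A=1\mid X)<1$ and $Y(a)\perp A\mid X$.

**Assumptions 5 and 6** (Source positivity and ignorability). The same two properties hold at each source.

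**Assumption 7** (Coverage). $F_1\ll F_m$ for $m\in\mathcal S$.

**Assumption 8** (Mean exchangeability). $E\{Y(a)\mid X=x,M=m\}=\mu(x,a)$ for $m\in\mathcal S$ and $F_1$-almost every $x$.

These give $\mu_m=\mu$ $Q$-almost everywhere for $m\in\mathcal O$, so (1) identifies $\beta_0$.

The working models are $\pi_m(z;\gamma)$ for $\Pr(A=a\mid X=x,M=m)$, a common OR family $g(z;\psi)$ with $\psi\in\mathbb R^r$, and an exponential tilt with features $t(x)\in[-1,1]^d$, $d\ge1$. The features are centered at a public point, so that $0$ is interior to the convex hull of their support at each site. The two robustness conditions are:

**(i)** For some $\psi_0$, $\mu_m=g(\cdot\,;\psi_0)$ for all $m\in\mathcal O$.

**(ii)** The PS model is correct for all $m\in\mathcal O$, and $\log(dF_1/dF_m)$ is affine in $t$ for all $m\in\mathcal S$.

A common $\psi_0$ in (i) is forced by Assumption 8 when $\psi$ is identifiable on the target's support. Under either condition one function, still written $\mu$, serves as every $\mu_m$, $m\in\mathcal O$.

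Each site solves $\hat P_m(te^{-\hat\alpha_m^\top t})=0$ and sets $\hat s_m=\hat P_m e^{-\hat\alpha_m^\top t}$. Each site in $\mathcal O$ also fits $\hat\gamma_m$ by maximum likelihood, and computes a weight and an OR fit from
$$\hat\omega_m(z)=\frac{e^{-\hat\alpha_m^\top t(x)}}{\hat s_m\,\pi_m(z;\hat\gamma_m)},\qquad \hat P_m\big[\hat\omega_m\,u(Z;\hat\psi_m)\{Y-g(Z;\hat\psi_m)\}\big]=0.\tag{2}$$
Here $u$ is common to all sites; for a canonical generalized linear model it is the regressor vector. We round $\hat\psi_m$ to the grid $n^{-1/2}\mathbb Z^r$ and write $\hat g_m=g(\cdot\,;\hat\psi_m)$.

**Assumption 9** (Regularity).

- (a) $K$ is fixed, $n_m/n\to\kappa_m\in(0,\infty)$, $X\in[0,1]^p$, $\eta$ is bounded, $\beta_0$ exists, and $H$ is nonsingular.
- (b) For $m\in\mathcal O$, the functions $dQ/d\nu_m$, $1/\sigma_m^2$ and $E(Y^4\mid Z,M=m)$ are bounded.
- (c) The population versions of the fits have unique solutions $\alpha_m,\gamma_m,\psi_m$, and the estimates are within $O_p(n^{-1/2})$ of them. Near these values, $\pi_m$ is bounded away from zero, and $\pi_m$ and $g$ have two uniformly bounded derivatives in their parameters. Both $g$ and its parameter gradient $\dot g$ are continuous in $z$.

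Part (c) does not require any model to be correct. It is the usual behavior of full-rank logistic and canonical generalized linear fits with continuous regressors, whenever their population equations have solutions.

Partition $[0,1]^p\times\{0,1\}$ into $J$ cells, each a dyadic cube times a treatment arm. Use the finest level with $J\le\sqrt L$, where $L=\frac12\log n$. Let $z_c$ be the center of cell $c$, and put $\delta=J^{-2}$. Site $m\in\mathcal O$ computes
$$\hat\tau_{m,c}=\frac{\hat P_m\{\hat\omega_m1_c(Y-\hat g_m)\}}{\hat P_m(\hat\omega_m1_c)+\delta},\qquad \hat\theta_{m,c}=\hat g_m(z_c)+\hat\tau_{m,c},$$
$$\hat I_{m,c}=\frac{(n_m/n)(\hat P_m1_c+\delta)^2}{\hat P_m\{1_c(Y-\hat\theta_{m,c})^2\}+\delta}.$$
Thus $\hat\theta_{m,c}$ is a local regression estimate and $\hat I_{m,c}$ measures its precision. The bias of $\hat\theta_{m,c}$ can be far larger than $n^{-1/2}$. However, its population version is *exactly the same at all sites* under either (i) or (ii).

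#### 2.3.2 Doubly robust learning under a broadcast budget

Let $D=D_n\ge0$ be any sequence of budgets, and define
$$\ell=D/d+\log L,\qquad \Phi=q\sum_{k\in\mathbb N_0^d}(L-|k|\ell)_+ .$$
Site 2 acts as the lead source. A *floating-point* version of a number has relative error at most $1/L$, with magnitudes below $1/n$ set to zero and magnitudes above $n$ treated as overflow. All fields have fixed lengths, and a default value is sent if a fit fails or a field overflows.

**Step 1.** The target divides each side of $[-\log L,\log L]^d$ into $2^{\lfloor D/d\rfloor}$ equal parts and sends site 2 the index of the box containing $\hat\alpha_1$. Let $\tilde\alpha$ be the center of this box, and put $\varrho=2^{1-D/d}\log L$. If $D=0$, nothing is sent.

**Step 2.** For each cell, each site $m\in\mathcal O$ reports $\lfloor L\sqrt n\,\hat\theta_{m,c}\rfloor$ modulo $\lceil L^2\rceil$, and a floating-point version $\tilde I_{m,c}$ of $\hat I_{m,c}$.

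**Step 3.** Site 2 also sends $\hat\psi_2$, in the range $[-L,L]^r$, and floating-point versions $\tilde\tau_c$ of $\hat\tau_{2,c}$. These define $\tilde\mu(z)=\hat g_2(z)+\tilde\tau_c$ for $z\in c$. For $|k|\le2L/\ell$, it computes
$$T_k=\frac{\varrho^{|k|}}{k!}\,\hat P_2\big\{\hat\omega_2\,e^{\tilde\alpha^\top t}\,t^k\,\eta\,(Y-\tilde\mu)\big\}.$$
It sends $\tilde T_k$, obtained by rounding to multiples of $2^{-L}L^{-d-1}$, using $\lceil(L-|k|\ell)_++L/\sqrt{\log L}\,\rceil$ bits per coordinate.

**Step 4.** The target subtracts site 2's residue from site $m$'s, takes the representative nearest zero, and divides by $L\sqrt n$. Call the result $\tilde\Delta_{m,c}$. With $\hat\eta_c=\hat Q(\eta1_c)$ and $\hat\lambda_{m,c}=\tilde I_{m,c}/\sum_{l\in\mathcal O}\tilde I_{l,c}$, it obtains $\hat\beta$ by solving
$$\hat s_1\sum_k\tilde T_k\Big(\frac{\hat\alpha_1-\tilde\alpha}{\varrho}\Big)^k+\hat Q\big[\eta\{\tilde\mu-\Lambda(\eta^\top\beta)\}\big]+\sum_c\hat\eta_c\sum_{m\in\mathcal O}\hat\lambda_{m,c}\tilde\Delta_{m,c}=0.\tag{3}$$

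The first two terms form a doubly robust equation based on the lead source. The third replaces that source's noise by a precision-weighted average over all sites.

To state the result, let $\nu=\sum_{m\in\mathcal O}\nu_m$, $f_m=d\nu_m/d\nu$, $f=dQ/d\nu$, and
$$I=\sum_{m\in\mathcal O}\frac{\kappa_mf_m}{\sigma_m^2},\qquad \varphi_m=\frac{\eta f\,(Y-\mu)}{\sigma_m^2I},\qquad V=H^{-1}\Big\{P_1(\chi\chi^\top)+\int\frac{\eta\eta^\top f^2}{I}\,d\nu\Big\}H^{-1}.$$

**Theorem 1.** *Suppose Assumptions 1, 2 and 5–9 hold, together with Assumptions 3 and 4 if $1\in\mathcal O$. Suppose either (i) or (ii) holds. Then, for every sequence $D_n\ge0$:*

*(a) The estimator satisfies*
$$\hat\beta-\beta_0=H^{-1}\Big(\hat P_1\chi+\sum_{m\in\mathcal O}\kappa_m\hat P_m\varphi_m\Big)+o_p(n^{-1/2}),\tag{4}$$
*and $\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,V)$.*

*(b) $V$ is the efficiency bound for regular estimators with access to the pooled data, in the model that imposes mean exchangeability and no parametric restrictions. The target can estimate $V$ consistently without further communication.*

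*(c) The target sends at most $D$ bits. All sources together send at most $(1+o(1))\Phi+rL$ bits.*

The form of the influence function is known from data fusion; see Li and Luedtke (2023) and Theorem 2 of Cao and Yang (2025). The contribution here is its attainment under misspecification and within this budget.

### 2.4 Optimality among interactive protocols

A *$(D,B)$-protocol* is an exchange of bits in which the target sends at most $D$ bits and the sources send at most $B$ bits in total. The transcript so far determines who speaks next. Any number of rounds is allowed, as are public and private randomness, and the sources may pool their data for free. The target computes the final estimate.

Fix a covariate law $F_0$ with $\int t\,dF_0=0$, and let $Q_0$ be its product with counting measure.

**Assumption 10** (Nondegenerate design). There are a cube $\mathcal T\subset[-1,1]^d$ and $c_0>0$ such that, for every Borel set $E\subset\mathcal T$, the smallest eigenvalue of $\int1\{t\in E\}\eta\eta^\top dQ_0$ is at least $c_0\operatorname{Leb}(E)$.

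This holds for $\eta=(1,a)^\top$ if $t(X)$ has a density bounded below on a cube. It then also holds for $\eta=(1,a,x_1,ax_1)^\top$ if $X_1$ is binary and $\Pr\{X_1=1\mid t(X)\}$ is bounded away from 0 and 1.

Let $\mathcal F$ be the following family of laws. At every source, $X\sim F_0$, treatment is assigned by a fair coin, and $Y(a)$ is Bernoulli with mean $\mu(X,a)$. Here $\mu$ is any measurable function into $[1/4,3/4]$. The target has the same $\mu$ and $dF_1\propto e^{\alpha^\top t}dF_0$ for some $\alpha\in[0,1]^d$. With the standard working models mentioned above, including a PS intercept, all these laws satisfy (ii) and Assumption 9.

**Theorem 2.** *Let $\mathcal O=\mathcal S$, and let Assumptions 9(a) and 10 hold. Suppose a sequence of $(D_n,B_n)$-protocols produces estimates with $\check\beta-\beta_0=O_p(n^{-1/2})$ at each fixed law in $\mathcal F$. Then*
$$B_n\ge(1-o(1))\,\Phi .$$

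The hypothesis is only pointwise root-$n$ consistency. Uniformity, regularity and efficiency are not assumed.

**Corollary 1.** *In this setting, if $D=o(\log n)$, the optimal total reply length is asymptotic to*
$$\frac{q\,L^{d+1}}{(d+1)!\,(D/d+\log L)^d}.$$
*Replies of $O(\log n)$ bits are possible if and only if $\liminf D/\log n>0$.*

For $D=o(\log n)$, therefore, double robustness and efficiency add nothing to the first-order cost of root-$n$ consistency, and extra rounds save nothing. If only (ii) is to be covered, one may use a fixed $g$, so that $r=0$. The two bounds then agree to first order for every $D$.

### 2.5 Method extension

When $1\in\mathcal O$, the target itself may act as the lead site, because the proof of Theorem 1 does not use independence of the lead and target samples. Steps 1 and 3 then require no transmission. Hence, in the original setting of Zhao et al., parts (a) and (b) hold with no broadcast and $o(\log n)$ bits per source. The cost $\Phi$ arises from dispensing with the target's outcomes.

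## 3 ILLUSTRATIVE EXAMPLES

**Misspecified outcome model.** In equation (3) of Zhao et al., each site's augmentation term uses its own OR fit, whereas the imputation term uses the target's fit. Let $g_m^*$ be the limits of these unweighted likelihood fits and $v_m$ the limiting sample fractions. Under (ii), their estimating function converges to
$$\int\eta\{\mu-\Lambda(\eta^\top\beta)\}\,dQ+\sum_{m\in\mathcal S}v_m\int\eta\,(g_1^*-g_m^*)\,dQ .$$
The second term need not vanish. Take one source of the same size as the target, with $X\sim\text{Bernoulli}(1/2)$ at the target and $X\sim\text{Bernoulli}(3/4)$ at the source. Assign treatment by a fair coin, and let $Y(a)$ be Bernoulli with mean $1/4+aX/2$. Use $\eta=(1,a)^\top$, the identity link, and an OR model containing only an intercept and treatment.

In the treated arm, $g_1^*=1/2$ and $g_2^*=5/8$; in the control arm they agree. The estimated effect therefore converges to $3/16$, while the true effect is $1/4$. Part (ii) of their theorem, as printed in the main text, thus needs a further condition. We have not seen their supplement. Han et al. (2025, Remark 5 of the arXiv version) recognized this issue and avoid it by broadcasting the target's fit. The weighted fit (2) avoids it without a broadcast.

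**Saturated outcome model.** With discrete covariates and a saturated OR model, residuals sum to zero within every stratum. All augmentation terms of Zhao et al. then vanish, and their estimator equals the target-only estimator. If the sites have identical laws and $\chi=0$, Theorem 1 divides that estimator's asymptotic variance by $\sum_m\kappa_m$.

**The trade-off.** The table gives the first-order value of $\Phi$. Its last row corresponds to the usual exchange, in which both the broadcast and the reply have root-$n$ precision.

| Broadcast $D$ | Reply $\Phi$ |
|---|---|
| $0$ | $qL^{d+1}/\{(d+1)!\,(\log L)^d\}$ |
| $d\sqrt L$ | $qL^{d/2+1}/(d+1)!$ |
| $dL/j$, for a fixed integer $j\ge1$ | $qL\binom{j+d}{d}/(d+1)$ |
| $dL$ or more | $qL$ |

## 4 DISCUSSION

Doubly robust and efficient estimation of a structural HTE model is possible in one round with any broadcast budget. When the target has no outcomes, the required reply is longer than any fixed list of statistics reported to polynomial precision, unless the broadcast has length at least of order $\log n$.

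Several limitations remain. The results are asymptotic and pointwise, the lower-order terms decay slowly, and we report no finite-sample evaluation. We assume bounded covariates, an exponential tilt with a public centering point, and transportable sources. If Assumption 10 fails, as it does when some tilt features are discrete, Theorem 1 remains valid but $\Phi$ may overstate the cost. Finally, when $D$ is at least of order $\log n$, the term $rL$ leaves a constant-factor gap between the bounds.

## SUPPLEMENTARY MATERIAL

Throughout, $n$ is large and $C$ denotes constants independent of $n$ and $D$. Removing a hat gives the population version: sample averages become expectations and parameters take their limits.

Put $R=\lfloor L/\ell\rfloor$, $N=\binom{R+d}{d}$ and $S=\sum_{|k|\le R}|k|$. Adding the slack coordinate $R-|k|$ and using symmetry gives $S=NRd/(d+1)$. Hence
$$\Phi=q(NL-S\ell),\qquad \frac{qNL}{d+1}\le\Phi\le qNL.\tag{5}$$

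### S.1 Three lemmas

Let $w=s_1e^{\alpha_1^\top t}\omega_2$ and $w^*=dQ/d\nu_2$.

**Lemma 1.** *Under (i) or (ii), $\theta_{m,c}=\theta_c$ does not depend on $m\in\mathcal O$. Under (i), $g_m=\mu$ and $\tau_{m,c}=0$. Under (ii), $w=w^*$.*

*Proof.* Under (i), $\psi_0$ solves each population equation in (2). Uniqueness gives $\psi_m=\psi_0$, and the claims follow.

Under (ii), write $dF_1\propto e^{b^\top t}dF_m$. Then $\alpha_1-b$ solves the tilt equation at site $m$, so it equals $\alpha_m$. The probability measure $s_m^{-1}e^{-\alpha_m^\top t}dF_m$ is therefore common to all sites. As the PS models are correct, $\omega_m\,d\nu_m=s_1^{-1}e^{-\alpha_1^\top t}dQ$ for all $m\in\mathcal O$, which gives $w=w^*$. Finally, $\psi_m$ and $\tau_{m,c}$ are determined by this common measure and by $\mu$. ∎

In the next two lemmas we fix $m\in\mathcal O$ and omit it where convenient. Let $c(z)$ be the cell containing $z$, and put
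$$p_c=\nu_m(c)+\delta,\qquad W_c=P(\omega1_c)+\delta,\qquad \bar\mu(z)=g(z)+\tau_{c(z)}.$$
By Assumption 9, $\tau_c$ and $\theta_c$ are uniformly bounded, and $W_c/p_c$ and $I_{m,c}/p_c$ lie in $[1/C,C]$.

**Lemma 2.** *With $c=c(z)$, for $\nu_m$-almost every $z$,*
$$\delta/\nu_m(c)\to0,\quad W_c/p_c\to\omega,\quad \bar\mu\to\mu,\quad \theta_c\to\mu,\quad I_{m,c}/p_c\to\kappa_m/\sigma_m^2 .$$
*For $\nu$-almost every $z$, $I_{m,c}/\nu(c)\to\kappa_mf_m/\sigma_m^2$ and $\eta_c/\nu(c)\to\eta f$.*

*Proof.* Cells of mass below $J^{-3/2}$ have total mass at most $J^{-1/2}$, which is summable over dyadic levels. Borel–Cantelli gives the first limit, and likewise $\delta/\nu(c)\to0$ $\nu$-almost everywhere.

By martingale convergence, the cell averages of an integrable function converge to it almost everywhere. Apply this under $\nu_m$ to $\omega$, $\omega(\mu-g)$, $\mu$ and $E(Y^2\mid Z)$, and use continuity of $g$. This gives the rest of the display. Applying it under $\nu$ to $f_m$ and $\eta f$ gives the last two limits; on $\{f_m=0\}$ use $I_{m,c}\le Cp_c$. ∎

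Put $\epsilon_n=J^{3/2}n^{-1/2}$. Since $J\le\sqrt L$, both $\epsilon_n^2$ and $\epsilon_n/L$ are $o(n^{-1/2})$.

**Lemma 3.** *Uniformly in $c$, the errors $\hat\tau_c-\tau_c$, $\hat\theta_c-\theta_c$ and $\hat I_{m,c}/I_{m,c}-1$ are $O_p(\epsilon_n)$. Moreover, let deterministic vectors $v_c$ satisfy $|v_c|\le Cp_c$ and $v_{c(z)}/p_{c(z)}\to\phi(z)$ for $\nu_m$-almost every $z$. Then*
$$\sum_cv_c(\hat\theta_c-\theta_c)=\hat P\{\phi\,(Y-\mu)\}+o_p(n^{-1/2}).$$

*Proof.* For deterministic functions $y_c(Z,Y)$ with $E(y_c^2\mid Z)\le C$,
$$\max_c|(\hat P-P)(y_c1_c)|/p_c=O_p(\epsilon_n),\tag{6}$$
because the expected sum of squares is at most $Cn^{-1}\sum_cp_c^{-1}\le CJ^3/n$. In particular, $\hat W_c/W_c=1+O_p(\epsilon_n)$ uniformly. The definitions give the identity
$$\hat W_c(\hat\tau_c-\tau_c)=\hat P\{\hat\omega1_c(Y-\hat g-\tau_c)\}-P\{\omega1_c(Y-g-\tau_c)\}.$$

Expand in $\psi$ and in the parameter $\xi=(\alpha,\gamma,s)$ of $\omega$. The second-order remainder is $O_p(n^{-1})\hat P\{1_c(1+|Y|)\}=p_c\,O_p(n^{-1})$. Using (6) on the first derivatives gives, uniformly in $c$,
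$$\begin{aligned}\hat\theta_c-\theta_c={}&\frac{(\hat P-P)\{\omega1_c(Y-\bar\mu)\}}{W_c}+\frac{P\{1_c(\mu-\bar\mu)\dot\omega\}^\top}{W_c}(\hat\xi-\xi)\\&+\Big\{\dot g(z_c)-\frac{P(\omega1_c\dot g)}{W_c}\Big\}^\top(\hat\psi-\psi)+O_p(\epsilon_n^2).\end{aligned}\tag{7}$$
This bounds the errors of $\hat\theta_c$ and $\hat\tau_c$. The bound for $\hat I_{m,c}$ then follows from (6) with $y_c=1$, $Y-\theta_c$ and $(Y-\theta_c)^2$.

Now multiply (7) by $v_c$ and sum, noting that $\sum_c|v_c|\le C$. The first term becomes $(\hat P-P)\{\phi_n(Y-\bar\mu)\}$, where $\phi_n(z)=\omega(z)v_{c(z)}/W_{c(z)}$. By Lemma 2 and dominated convergence, $\phi_n(Y-\bar\mu)\to\phi(Y-\mu)$ in $L^2(P)$. Chebyshev's inequality gives the stated leading term.

The coefficient of $\hat\xi-\xi$ is at most $CP|\mu-\bar\mu|\to0$. The coefficient of $\hat\psi-\psi$ is at most $C\sup_z|\dot g(z)-\dot g(z_{c(z)})|+CJ\delta\to0$. ∎

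### S.2 Proof of Theorem 1

**Message length.** A floating-point number or a residue takes $O(\log L)$ bits, so all cellwise fields take $O(J\log L)=o(L)$ bits. The vector $\hat\psi_2$ takes $rL+O(\log L)$ bits. Let $R_1=\lfloor2L/\ell\rfloor\le2R+1$. There are $\binom{R_1+d}{d}\le2^dN$ vectors $T_k$, so they take $\Phi+o(NL)$ bits. By (5), this proves (c).

**Decoding.** With probability tending to one, $\hat\alpha_1$, $\hat\psi_2$ and the floating-point fields are in range, and $|\hat\alpha_1-\tilde\alpha|_\infty\le\varrho$. For $1\le j\le2L/\log L+1$, the inequality $j!\ge(j/e)^j$ gives
$$\frac{(d\varrho)^j}{j!}\le2^{-j\ell}\Big(\frac{2edL\log L}{j}\Big)^j\le2^{-j\ell+O(L\log\log L/\log L)}.\tag{8}$$
The last step uses that the bracketed power increases with $j$ on this range.

We have $\hat P_2(\hat\omega_2|\eta||Y-\tilde\mu|)=O_p(1)$ and $1/k!\le d^{|k|}/|k|!$. Also, $e^{\tilde\alpha^\top t}$ and $e^{d\varrho}$ are at most $L^C$. Hence (8) shows that, with probability tending to one, no $T_k$ overflows.

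Taking $j=R_1+1>2L/\ell$ in (8), truncating the series for $e^{(\hat\alpha_1-\tilde\alpha)^\top t}$ costs $O_p(2^{-2L+o(L)})$. Rounding at most $L^d$ coefficients costs $O(2^{-L}/L)$. The first term of (3) is therefore
$$\hat P_2\{\hat w\,\eta\,(Y-\tilde\mu)\}+o_p(n^{-1/2}),\qquad \hat w=\hat s_1e^{\hat\alpha_1^\top t}\hat\omega_2 .$$

By Lemmas 1 and 3, the integers in Step 2 differ between sites by $O_p(L^{7/4})=o_p(L^2)$, uniformly in $c$. All differences are thus recovered with probability tending to one, and then
$$|\tilde\Delta_{m,c}-(\hat\theta_{m,c}-\hat\theta_{2,c})|\le1/(L\sqrt n).\tag{9}$$

**The lead source.** Write $\Lambda_0=\Lambda(\eta^\top\beta_0)$ and
$$U=\hat P_2\{\hat w\eta(Y-\tilde\mu)\}+\hat Q\{\eta(\tilde\mu-\Lambda_0)\}.$$
Uniform continuity of $\dot g$ gives, uniformly in $c$ and $z\in c$,
$$\tilde\mu(z)-\bar\mu(z)=(\hat\theta_{2,c}-\theta_c)+(\tilde\tau_c-\hat\tau_{2,c})+o_p(n^{-1/2}).$$
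Consequently,
$$\begin{aligned}U={}&\hat P_2\{\hat w\eta(Y-\bar\mu)\}+\hat Q\{\eta(\bar\mu-\Lambda_0)\}\\&+\sum_c\hat b_c(\hat\theta_{2,c}-\theta_c)+\sum_c\hat b_c(\tilde\tau_c-\hat\tau_{2,c})+o_p(n^{-1/2}),\end{aligned}\tag{10}$$
where $\hat b_c=\hat\eta_c-\hat P_2(\hat w\eta1_c)$. Its population version is $b_c=\int_c\eta(w^*-w)\,d\nu_2$, and $\sum_c|\hat b_c-b_c|=O_p(Jn^{-1/2})$.

Under (i) all $\tau_{2,c}$ vanish, and under (ii) all $b_c$ vanish. In either case $\sum_c|\hat b_c||\hat\tau_{2,c}|=O_p(\epsilon_n)$. The fourth term of (10) is thus $O_p(\epsilon_n/L+1/n)=o_p(n^{-1/2})$. By Lemma 3 with $v_c=b_c$, the third term is
$$\hat P_2\{(w^*-w)\eta(Y-\mu)\}+o_p(n^{-1/2}).$$

In the first term, $\hat w$ may be replaced by $w$ at a cost of $o_p(n^{-1/2})$. Indeed, the derivative in the parameters of $w$ is $P_2\{\eta(\mu-\bar\mu)\dot w^\top\}+o_p(1)=o_p(1)$. After this replacement, by (1), the first two terms together have expectation
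$$\int\eta\,(w-w^*)(\mu-\bar\mu)\,d\nu_2 .$$
This is exactly zero, because $\bar\mu=\mu$ under (i) and $w=w^*$ under (ii). Since $\bar\mu\to\mu$ in $L^2(\nu_2)$ and $L^2(Q)$, Chebyshev's inequality lets us replace $\bar\mu$ by $\mu$ in the centered averages. Altogether,
$$U=\hat P_1\chi+\hat P_2\{w^*\eta(Y-\mu)\}+o_p(n^{-1/2}).\tag{11}$$

**Pooling the sites.** Let $\lambda_{m,c}=I_{m,c}/\sum_lI_{l,c}$. Lemma 3 and the floating-point precision give $\sum_c|\hat\eta_c\hat\lambda_{m,c}-\eta_c\lambda_{m,c}|=O_p(1/L)$. By (9) and Lemma 1, the last term of (3) is
$$\sum_{m\in\mathcal O}\sum_c\eta_c\lambda_{m,c}(\hat\theta_{m,c}-\theta_c)-\sum_c\eta_c(\hat\theta_{2,c}-\theta_c)+o_p(n^{-1/2}).$$
Assumption 9(b) gives $|\eta_c|\le C\nu_m(c)$, so Lemma 3 applies to each sum. By Lemma 2, the limits are $\phi=\kappa_m\eta f/(\sigma_m^2I)$ for $v_c=\eta_c\lambda_{m,c}$ at site $m$, and $\phi=\eta w^*$ for $v_c=\eta_c$ at site 2. The last term of (3) therefore equals
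$$\sum_{m\in\mathcal O}\kappa_m\hat P_m\varphi_m-\hat P_2\{w^*\eta(Y-\mu)\}+o_p(n^{-1/2}).$$

Adding (11), the left side of (3) at $\beta_0$ is $\hat P_1\chi+\sum_m\kappa_m\hat P_m\varphi_m+o_p(n^{-1/2})$. As a function of $\beta$, that left side is the gradient of a concave function. Its Jacobian converges, uniformly near $\beta_0$, to a continuous matrix equal to $-H$ at $\beta_0$. Hence a unique root exists with probability tending to one, and a Taylor expansion gives (4).

The sites are independent and $E(\varphi_m\mid Z,M=m)=0$. Moreover, $\sum_m\kappa_mP_m(\varphi_m\varphi_m^\top)=\int\eta\eta^\top f^2/I\,d\nu$. The central limit theorem proves (a).

**Variance estimation.** Form $\hat H$ and $\hat\chi$ from $\hat Q$, $\hat\beta$ and $\tilde\mu$, and put
$$\hat V=\hat H^{-1}\Big\{\hat P_1(\hat\chi\hat\chi^\top)+\sum_c\frac{\hat\eta_c\hat\eta_c^\top}{\sum_m\tilde I_{m,c}}\Big\}\hat H^{-1}.$$
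The matrices $\hat H$ and $\hat P_1(\hat\chi\hat\chi^\top)$ are consistent, since $\hat\beta\to\beta_0$, $\sup|\tilde\mu-\bar\mu|=o_p(1)$ and $\bar\mu\to\mu$ in $L^2(Q)$. The sum over cells differs from its population version by $O_p(1/L+J^3n^{-1/2})$. That version tends to $\int\eta\eta^\top f^2/I\,d\nu$ by Lemma 2 and bounded convergence.

**Efficiency.** Multiply the target covariate density by $1+\varepsilon e_0(x)$ and each conditional outcome density by $1+\varepsilon e_m(z,y)$. Take bounded scores with $P_1e_0=0$, $E_m(e_m\mid Z)=0$ and $E_m(Ye_m\mid Z)=b(Z)$, where $b$ is common to $m\in\mathcal O$. These scores form a linear space. The paths preserve mean exchangeability and are locally asymptotically normal.

Differentiating (1), the derivative of $\beta_0$ along such a path is
$$H^{-1}\Big\{P_1(\chi e_0)+\int\eta b\,dQ\Big\}=H^{-1}\Big\{P_1(\chi e_0)+\sum_m\kappa_mP_m(\varphi_me_m)\Big\}.$$
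So the influence function in (4) represents the derivative.

It also lies in the closure of the score space. For a vector $v$, take $e_0=v^\top H^{-1}\chi$ and $b=v^\top H^{-1}\eta f/I$. With $\rho_T=(Y-\mu)1\{|Y-\mu|\le T\}$, take
$$e_m=b\,\frac{\rho_T-E_m(\rho_T\mid Z)}{E_m\{(Y-\mu)\rho_T\mid Z\}} .$$
By Assumption 9(b), these are admissible for large $T$ and tend to $v^\top H^{-1}\varphi_m$ in $L^2$.

The convolution theorem states that, in a locally asymptotically normal family with a linear score space, every regular estimator has limit law $N(0,V)$ convolved with another law, where $V$ is the covariance of the representer in the closed score space (van der Vaart and Wellner, 1996, Theorem 3.11.2). By (4) and Le Cam's third lemma, $\hat\beta$ is regular. This proves (b). ∎

### S.3 Proof of Theorem 2

**Step 1: A fixed prior.** Define $G_\mu(\alpha)=\int\eta\mu\,e^{\alpha^\top t}dQ_0$ and $\check G=\int\eta\,\Lambda(\eta^\top\check\beta)e^{\alpha^\top t}dQ_0$. By (1) and the hypothesis, $\check G-G_\mu(\alpha)=O_p(n^{-1/2})$ at each law in $\mathcal F$. Call the event $|\check G-G_\mu(\alpha)|_\infty\le L2^{-L}$ a *success*.

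Draw $\alpha$ uniformly from $[0,1]^d$, and independently draw
$$\mu_\vartheta=\tfrac12+c_1\sum_{k\in\mathbb N_0^d}2^{-|k|}\,t^k\,\vartheta_k^\top\eta ,$$
with the $\vartheta_k$ independent and uniform on $[-1,1]^q$. Choose $c_1>0$ so that $\mu_\vartheta\in[1/4,3/4]$ whenever all coordinates of $\vartheta$ lie in $[-2,2]$. This prior does not depend on $n$. By dominated convergence, the average success probability tends to one.

**Step 2: Hiding a polynomial.** Let $R'=\lceil2L/\log L\rceil\ge R$. Let $v(z)$ list the functions $\eta_jt^k$ with $j\le q$ and $|k|\le R'$, and put $\Sigma=\int vv^\top dQ_0$.

For any $\mathbb R^q$-valued polynomial $\mathsf p$, Assumption 10 gives $\int\{\eta^\top\mathsf p(t)\}^2dQ_0\ge c_0\int_{\mathcal T}|\mathsf p|^2$. The orthonormal tensor Legendre polynomials of degree at most $R'$ on $\mathcal T$ have monomial coefficients bounded by $C^{R'}$, and their number is polynomial in $R'$. Expanding $\mathsf p$ in them shows that $\|\Sigma^{-1}\|\le C^{R'}$.

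Let $\zeta=(\zeta_k)_{|k|\le R}$ be uniform on $[0,1]^{qN}$, independent of everything else. Pad it with zeros up to degree $R'$, and add $s\,v^\top\Sigma^{-1}\zeta$ to $\mu_\vartheta$, where $s=C_1^{-R'}=2^{-o(L)}$. For a large enough constant $C_1$, this shifts each of $q\binom{R'+d}{d}$ coordinates of $\vartheta$ by at most $2^{-R'}$. The prior changes by $o(1)$ in total variation, so the average success probability still tends to one.

The integral of the perturbation against $\eta t^k\,dQ_0$ equals $s\zeta_k$ for $|k|\le R$, and equals zero for $R<|k|\le R'$. Expanding $e^{\alpha^\top t}$, the perturbation therefore changes $G$ by $s\,p_\zeta(\alpha)$, where
$$p_\zeta(\alpha)=\sum_{|k|\le R}\zeta_k\,\alpha^k/k!\,,$$
up to an error of at most $Cd^{R'+1}/(R'+1)!\le2^{-L}$.

Generate all sampling noise and protocol randomness from a seed independent of $(\vartheta,\zeta,\alpha)$. Fix $\vartheta$ and the seed so that the success probability over $(\zeta,\alpha)$ is at least $1/2$. The target's input is now a function of $\alpha$, and the sources' input is a function of $\zeta$. Let $\Pi$ be the transcript. For a deterministic function $y$, success implies
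$$|p_\zeta(\alpha)-y(\alpha,\Pi)|_\infty\le\varepsilon,\qquad \varepsilon=2L2^{-L}/s=2^{-L+o(L)}.\tag{12}$$

**Step 3: Information inequalities.** Condition on success from now on. Let $h$ denote differential entropy and $\mathsf I$ mutual information. The density of $(\zeta,\alpha)$ on the unit cube is at most 2, so $h(\zeta,\alpha)\ge-1$. Both marginal entropies are at most zero, so $h(\alpha\mid\zeta)$ and $h(\zeta\mid\alpha)$ are at least $-1$.

Given $\zeta$ there are at most $2^D$ possible transcripts, and given $\alpha$ there are at most $2^B$. Hence
$$h(\alpha\mid\zeta,\Pi)\ge-D-1,\qquad h(\zeta\mid\Pi)\ge h(\zeta\mid\alpha,\Pi)\ge-B-1.\tag{13}$$

The inputs producing a given transcript form a product set. Thus, before conditioning on success, $\zeta$ and $\alpha$ are independent given $\Pi$. Conditional mutual information is at most the Kullback–Leibler divergence from any such conditionally independent law. Conditioning on success has divergence at most one bit, so
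$$\mathsf I(\zeta;\alpha\mid\Pi)\le1.\tag{14}$$

**Step 4: Random interpolation nodes.** In this step and the next, $\alpha_i$ denotes the $i$th coordinate of $\alpha$. Given $(\zeta,\Pi)$, build a tree of numbers as follows. For $i=1,\dots,d$ in turn, and each $(k_1,\dots,k_i)$ with sum at most $R$, draw $a_{k_1\dots k_i}$ independently from the conditional law of $\alpha_i$ given $\zeta$, $\Pi$ and
$$(\alpha_1,\dots,\alpha_{i-1})=(a_{k_1},\dots,a_{k_1\dots k_{i-1}}).$$
Let $\mathbf a$ be the whole tree. For $|k|\le R$, define the node $\alpha^{(k)}=(a_{k_1},a_{k_1k_2},\dots,a_{k_1\dots k_d})$. Each triple $(\zeta,\Pi,\alpha^{(k)})$ has the law of $(\zeta,\Pi,\alpha)$. Hence (12) holds almost surely at all $N$ nodes.

Let $N_i\le N$ be the number of vertices at depth $i$, and put $h_i=h(\alpha_i\mid\alpha_{<i},\zeta,\Pi)$. Each $h_i$ is at most zero and, by (13), finite. By construction, $h(\mathbf a\mid\zeta,\Pi)=\sum_iN_ih_i$. Applying the chain rule and conditioning each vertex only on its ancestors gives $h(\mathbf a\mid\Pi)\le\sum_iN_ih(\alpha_i\mid\alpha_{<i},\Pi)$. Subtracting and using (14),
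$$\mathsf I(\zeta;\mathbf a\mid\Pi)\le\sum_iN_i\,\mathsf I(\zeta;\alpha_i\mid\alpha_{<i},\Pi)\le N\,\mathsf I(\zeta;\alpha\mid\Pi)\le N .$$
With (13), this yields
$$h(\zeta\mid\mathbf a,\Pi)\ge-B-1-N.\tag{15}$$

**Step 5: The interpolation determinant.** Let $\mathcal V$ be the $N\times N$ matrix of monomials of degree at most $R$ evaluated at the nodes. Consider the Newton polynomials
$$\mathcal N_k(x)=\prod_{i=1}^d\prod_{j<k_i}(x_i-a_{k_1\dots k_{i-1}j}).$$
Each equals $x^k$ plus terms of lower degree, so passing to this basis preserves the determinant. If $l$ precedes $k$ lexicographically, then $\mathcal N_k(\alpha^{(l)})=0$, as seen at the first coordinate where they differ. Therefore
$$|\det\mathcal V|=\prod_{|k|\le R}\prod_{i=1}^d\prod_{j<k_i}|a_{k_1\dots k_i}-a_{k_1\dots k_{i-1}j}|.$$
By symmetry, exactly $S/d$ factors belong to each coordinate $i$. Each factor is a distance between two conditionally i.i.d. siblings.

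Let $U,U'$ be i.i.d. on $[0,1]$ with finite entropy, and let $0<\gamma<1$. Gibbs' inequality with the density $(\gamma/2)|u|^{\gamma-1}$ on $[-1,1]$ gives
$$h(U)\le h(U-U')\le\log(2/\gamma)+(1-\gamma)\,E\log|U-U'| .$$
Apply this conditionally to every factor, with $\gamma=1/\log L$. Since $\sum_ih_i\ge-D-1$ and $S\ell\le NL$,
$$E\log|\det\mathcal V|\ge-\frac Sd\cdot\frac{D+1+d\log(2/\gamma)}{1-\gamma}=-\frac{SD}{d}-o(NL).\tag{16}$$

**Step 6: Comparing volumes.** Given $(\mathbf a,\Pi)$, the inequalities (12) at the nodes confine $\zeta$ to a set of volume at most
$$\Big\{(2\varepsilon)^N\prod_{|k|\le R}k!\,\Big/\,|\det\mathcal V|\Big\}^q .$$
Entropy is at most the logarithm of the volume of the support, and $\sum_{|k|\le R}\log k!\le S\log L$. With (16),
$$h(\zeta\mid\mathbf a,\Pi)\le q\,(-NL+S\log L+SD/d)+o(NL)=-\Phi+o(NL).$$
Comparison with (15) gives $B\ge\Phi-o(NL)$, which equals $(1-o(1))\Phi$ by (5). ∎

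### S.4 Proof of Corollary 1

If $D=o(L)$, then $R\sim L/\ell\to\infty$ and $N\sim R^d/d!$. By (5), $\Phi\sim qL^{d+1}/\{(d+1)!\,\ell^d\}$ and $rL=o(\Phi)$. Theorems 1 and 2 give the first claim. Also by (5), $\Phi=O(L)$ exactly when $R$ is bounded, which is equivalent to $\liminf D/L>0$. The same two theorems give the second claim. ∎
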